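# Matrix completion with sparse errors from the optimal number of entries in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the completion of an $n\times n$ matrix of rank $r$ and incoherence $\mu$ when some of the observed entries contain errors of arbitrary size. An iterative method is given that needs $O(\mu rn\log n)$ random entries and tolerates a fraction $c/(\mu r)$ of errors in every row and column, provided that the errors do not depend on the mask. Both rates are optimal. The method starts from zero, stores only sparse and factorized matrices, and halves its error bound at every step. A step takes $O(\mu^2r^3n)$ operations up to logarithmic factors. None of the bounds depends on the condition number, and nothing is assumed about the iterates.

**Keywords** Matrix completion · Low rank plus sparse · Dual certificate · Singular value thresholding · Trimmed regression

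**Mathematics Subject Classification** 15A83 · 65F55

## 1 Introduction

Matrix completion is the recovery of a low-rank matrix from a small set of its entries. In measured data some of these entries may be wrong, and their positions are unknown.

Let $X\in\mathbb R^{n\times n}$ have rank $r$, incoherence $\mu$ and condition number $\kappa$. Let the mask $\Omega$ contain each position independently with probability $\rho$. The problem is to find $X$ from the entries of $Y=X+S$ on $\Omega$, where $S$ is sparse.

The case $S=0$ is now well understood. Order $\mu rn\log n$ entries are necessary [2, 3]. Hariri [3] and Yan et al. [4] proved that this many suffice for nuclear norm minimization. Fixed-rank methods avoid the $n^2$ unknowns of the convex problem. For such methods, Cai, Lu and You [5] came within a logarithmic factor of the optimal number of entries, and Hariri [6] attained it.

Less is known when $S\ne0$. Convex programs correct a constant fraction of randomly placed errors, at the price of a stronger incoherence condition and extra logarithms [7, 8]. The fixed-rank methods of [1, 9–11] all need a number of entries at least quadratic in $r$.

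Our starting point is the Twin Completion method of Petrov and Zamarashkin [1]. It uses at least order $\mu^2r^2n\log n$ entries, each erroneous with probability $O(1/n)$. Their Theorem 4.1 bounds the error after one step, up to an additive term. It assumes that the iterate and its error are incoherent, that certain singular vectors are almost orthogonal, and that there is a singular value gap of order $\|X\|_2$.

The closest unconditional result is due to Cherapanamjeri, Gupta and Jain [9]. They reach the optimal error fraction for $S$ independent of $\Omega$, and ask whether $O(rn\log n)$ entries suffice. Wang and Wei [11] avoid the sample splitting of [9], but their bounds depend on $\kappa$.

The main result of this paper, Theorem 4.1, is global geometric convergence at the optimal sampling rate and the optimal error fraction. It answers the question of [9] with the same operation count as in that paper, $\mu^2r^3n$ up to logarithms. In the table, $\varepsilon$ is the target accuracy and constants are omitted.

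| Method | Number of entries | Fraction of errors |
|---|---|---|
| [1] (conditional) | at least $\mu^2r^2n\log n$ | $1/n$ |
| [9] | $\mu^2r^2n\log^2n\,\log^2(\mu r\sigma_1(X)/\varepsilon)$ | $1/(\mu r)$ |
| [11] | $\kappa^4\mu^3r^3n\log n$ | $1/(\kappa\mu r)^2$ |
| [6] | $\mu rn\log n$ | none |
| Theorem 4.1 | $\mu rn\log n$ | $1/(\mu r)$ |

Each step has two parts. The first is a dual ascent related to singular value thresholding [12]; rank-restricted duality and restarts appear in [13] and [14]. We constrain the rows and columns of the multiplier and choose the step length from a trimmed residual. Then $O(\mu r)$ truncated SVDs reduce the error outside a few rows and columns, even if the iterates are not incoherent.

The second part repairs these rows and columns by regression. Alternating partial completion with repair is an idea of Kelner et al. [15], and trimmed regression is studied in [16]. The repair given here tolerates gross errors, reuses the mask and loses no factor of $r$. The dual certificate used in the analysis adapts the construction of Yan et al. [4].

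Section 2 collects the probabilistic facts. Section 3 analyzes the dual ascent. Section 4 describes the repair and proves the main theorem, and Section 5 discusses its sharpness and limitations.

## 2 Required concepts

We write $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_C$ for the Frobenius, spectral, nuclear and largest-entry norms. For vectors, $|\cdot|_q$ is the $\ell_q$ norm and $|\cdot|=|\cdot|_2$. A *line* is a row or a column. Line $\ell$ of $Z$ is the vector $Z_\ell$, row $i$ is $Z_i$, and $Z_{I,J}$ is a submatrix. The operator $\mathcal P_E$ zeroes the entries outside $E$, and $P_r$ is a best approximation of rank at most $r$. Finally, $\Omega_i=\{j:(i,j)\in\Omega\}$.

### 2.1 Incoherence and sparse errors

**Definition 2.1** (Incoherence) A rank-$r$ matrix with compact SVD $X=U\Sigma V^T$ is $\mu$-incoherent if all rows of $U$ and $V$ have squared norm at most $\nu:=\mu r/n$.

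The entrywise condition of [1] implies this one. Every $z$ in the range of $U$ or of $V$ satisfies
$$|z|_q\le\nu^{1/2-1/q}|z|,\qquad 2\le q\le\infty.\tag{1}$$
Put $P_U=UU^T$, $P_V=VV^T$ and $Z_\perp=(I-P_U)Z(I-P_V)$. Then $\mathcal P_TZ=Z-Z_\perp$ is the orthogonal projection onto $T=\{UA^T+BV^T\}$. Let $\phi_e$ be the projection onto $T$ of the matrix unit at position $e$. It satisfies $\|\phi_e\|_F^2\le2\nu$.

**Assumption 2.1** Let $n\ge2$ and let $c_0$ be a small absolute constant.

- $X$ is a fixed $\mu$-incoherent matrix of rank $r\ge1$, and $c_0^{-1}\mu r\log n/n\le\rho\le1$.
- $Y=X+S+S'$, where $S$ is fixed and has at most $c_0n/(\mu r)$ nonzero entries per line.
- $S'$ is supported on $\Omega$, may depend on $\Omega$ in any way, and has at most $c_0\rho n/(\mu r^{3/2})$ nonzero entries per line.

The models of [1, 9] have $S'=0$. Let $\Gamma=\{e\in\Omega:Y_e\ne X_e\}$.

Three absolute constants are fixed in the following order: $a\ge4$ in Lemma 2.5, then a sufficiently small $\beta>0$, then a sufficiently small $c_0$. The letter $C$ denotes constants that depend on neither $\beta$ nor $c_0$. Put
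$$\gamma=\nu/\rho,\qquad s=\lfloor\beta/\gamma\rfloor,\qquad b=\lfloor\beta/\nu\rfloor .$$
Since $1/n\le\nu\le\gamma\le c_0/\log n$, the dimension $n$ is large, and
$$s\ge100\log n,\qquad s\gamma,\ b\nu\in[\beta/2,\beta],\qquad s/2\le\rho b\le2s.\tag{2}$$

### 2.2 Properties of a random mask

The first lemma is standard. Discrepancy bounds such as (3) are used in [17], and the isometry (4) goes back to [18].

**Lemma 2.1** (Regular masks) *With probability at least $1-n^{-15}$, the set $\Omega\cap\operatorname{supp}S$ has at most $s/2$ elements per line, $\Gamma$ has at most $s$ elements per line, and*
$$|\Omega\cap(I\times J)|\le2\rho|I||J|+s(|I|+|J|)\quad\text{for all }I,J,\tag{3}$$
$$0.9\rho\|Z\|_F^2\le\|\mathcal P_\Omega Z\|_F^2\le1.1\rho\|Z\|_F^2\quad\text{for all }Z\in T.\tag{4}$$

*Proof* A binomial variable with mean $m$ exceeds $2m+t$ with probability at most $e^{-t}$. Hence (3) fails with probability at most $(\sum_{k\ge1}n^ke^{-sk})^2$. In a given line, the mean size of $\Omega\cap\operatorname{supp}S$ and the size of $\operatorname{supp}S'$ are both at most $c_0/\gamma\le s/20$. The same tail bound therefore gives the first two claims. The matrix Chernoff inequality [19] for $\sum_{e\in\Omega}\phi_e\otimes\phi_e$ shows that (4) fails with probability at most $2n^2e^{-1/(C\gamma)}$. $\square$

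Taking $Z=e_iz^T$ in (4) gives $\rho^{-1}|z_{\Omega_i}|^2\in[0.9,1.1]\,|z|^2$ on the range of $V$, and similarly for columns. By (1), every line has more than $7s$ observed entries. Also $|\Omega|\ge\dim T\ge nr$.

For $t=1,2$ define the sets of multipliers
$$\mathcal K_t=\{\Lambda=\mathcal P_\Omega\Lambda:\ \|\Lambda\|_C\le a\gamma,\ \ |\Lambda_\ell|\le ta\sqrt\gamma\ \text{ for all lines }\ell\}.$$

**Lemma 2.2** (Small sets of lines) *Property (3) implies the following statements and their transposes.*

*(a) For all $I,J$,*
$$\sum_{i\in I}(|\Omega_i\cap J|-s)_+\le(2\rho|I|+s)|J|,\qquad\sum_{i=1}^n(|\Omega_i\cap J|-2\rho|J|-s)_+\le s|J|.$$

*(b) If $E\subset\Omega$ has at most $8s$ elements in each row, apart from $2b$ rows, then $\|\mathcal P_E\Lambda\|_2\le C\sqrt\beta$ for all $\Lambda\in\mathcal K_2$.*

*(c) For every matrix $N$ there are sets $I,J$ of size $b$ with $\|\mathcal P_{\Omega\cap(I^c\times J^c)}N\|_F^2\le6\rho\|N\|_*^2$.*

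*Proof* (a) Apply (3) to $J$ and the set of rows that contribute a positive term.

(b) If a set $E'$ has at most $Cs$ elements per row, then for unit vectors $x,y$,
$$|x^T(\mathcal P_{E'}\Lambda)y|^2\le\sum_{(i,j)\in E'}x_i^2\cdot\sum_{i,j}\Lambda_{ij}^2y_j^2\le Cs\gamma\le C\beta.$$
The same holds if $E'$ has at most $Cs$ elements per column. View the part of $E$ in the exceptional rows as a bipartite graph. By (2) and (3), each subgraph has at most $9s$ times as many edges as vertices, so it has a vertex of degree at most $18s$. Remove such vertices one at a time. This splits the edges into a set with at most $18s$ per row and a set with at most $18s$ per column. Thus $E$ is a disjoint union of three sets of the kind $E'$.

(c) The SVD gives $|N_{ij}|^2\le x_iy_j$ with $x,y\ge0$ and $\sum x_i=\sum y_j=\|N\|_*$. Let $I$ and $J$ index the $b$ largest coordinates of $x$ and $y$, and lower these coordinates to the $b$-th largest value. Any nonempty level sets $I'=\{x_i>t\}$ and $J'=\{y_j>t'\}$ now have size at least $b$. By (3),
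$$|\Omega\cap(I'\times J')|\le(2\rho+2s/b)|I'||J'|\le6\rho|I'||J'|.$$
Integrate over $t,t'>0$. $\square$

### 2.3 Dual certificates

Let $N_e$ be independent Poisson variables with mean $\theta$. For Euclidean vectors $x_e$ and $q\ge2$,
$$\mathbb E\Big|\sum_e(N_e-\theta)x_e\Big|^q\le C^q\Big[\Big(q\theta\sum_e|x_e|^2\Big)^{q/2}+q^q\theta\sum_e|x_e|^q\Big].\tag{5}$$
For matrices $M_e$ of size at most $n$ and $q\ge\log n$,
$$\Big(\mathbb E\Big\|\sum_e(N_e-\theta)M_e\Big\|_2^q\Big)^{1/q}\le C\sqrt{q\theta v}+Cq\max_e\|M_e\|_2,\tag{6}$$
where $v=\max\{\|\sum M_eM_e^T\|_2,\|\sum M_e^TM_e\|_2\}$. These are the Rosenthal–Pinelis [20] and matrix Bernstein [19] inequalities. They pass from binomial to Poisson variables by Fatou's lemma.

The next two lemmas use the golfing scheme [21] with the line norms of [22]. Averaging over batches, with a moment order inversely proportional to their number, is due to Yan et al. [4]. We give full proofs because our certificate must avoid $\Theta:=\operatorname{supp}S$ and have small entries and lines. The constants in these two lemmas do not involve $a$.

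For a matrix $Z$, and for a random matrix $Z$, respectively, define
$$\|Z\|_\sharp=\max_{e,\ell}\Big\{\frac{|Z_e|}{\nu},\frac{|Z_\ell|}{\sqrt\nu}\Big\},\qquad[Z]_q^q=\max_{e,\ell}\Big\{\frac{\mathbb E|Z_e|^q}{\nu^q},\frac{\mathbb E|Z_\ell|^q}{\nu^{q/2}},\frac{\mathbb E|Z_\ell|_q^q}{\nu^{q-1}}\Big\}.$$
A deterministic $Z$ has $[Z]_q\le\|Z\|_\sharp$. A *batch of rate $\theta$* is the random operator $(\mathcal RZ)_e=\theta^{-1}N_eZ_e\mathbf 1_{e\notin\Theta}$. Its mean is $\mathcal I-\mathcal P_\Theta$.

**Lemma 2.3** (One batch) *If $q\ge2$, $q\nu/\theta\le40c_0$ and $Z$ is independent of $\mathcal R$, then $[\mathcal P_T(\mathcal I-\mathcal R)Z]_q\le C\sqrt{c_0}\,[Z]_q$.*

*Proof* Let $[Z]_q=1$. The matrix to be estimated is $\mathcal P_TG-H$, where $G=\mathcal P_\Theta Z$ and $H=\theta^{-1}\sum_{e\notin\Theta}(N_e-\theta)Z_e\phi_e$.

Put $w_{e'e}=(\phi_e)_{e'}^2/(2\nu)$. Then $\sum_ew_{e'e}\le1$ and $|(\phi_e)_{e'}|\le2\nu$. If $e$ lies in row $k$, then
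$$\sum_{e'\in\text{ row }i}w_{e'e}\le\omega_{ik}:=\frac{\nu\mathbf 1_{i=k}+(P_U)_{ik}^2}{2\nu},\qquad\sum_k\omega_{ik}\le1.$$
Let $\epsilon=2q\nu/\theta\le1$, and note that $q\epsilon^{q-1}\le2^q\epsilon^{q/2}$. Apply (5) conditionally on $Z$, followed by Jensen's inequality. This gives
$$\mathbb E|H_{e'}|^q\le(C\sqrt\epsilon)^q\sum_ew_{e'e}\mathbb E|Z_e|^q,$$
$$\mathbb E|H_i|^q\le(C\sqrt\epsilon)^q\sum_k\omega_{ik}\big(\mathbb E|Z_k|^q+\nu^{1-q/2}\,\mathbb E|Z_k|_q^q\big).$$
Summing the first bound over row $i$ gives $\mathbb E|H_i|_q^q\le(C\sqrt\epsilon)^q\nu^{q-1}$. Columns are symmetric, so $[H]_q\le C\sqrt{c_0}$.

Column $j$ of $P_UG$ has norm at most $\sqrt\nu\sum_{i:(i,j)\in\Theta}|Z_{ij}|$, which is at most $c_0\sqrt\nu$ in $L_q$. By (1), this also controls its entries and its $\ell_q$ norm. For the rows, Cauchy–Schwarz gives
$$(P_UG)_{ij}^2\le c_0\sum_k\nu^{-1}(P_U)_{ik}^2Z_{kj}^2,$$
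where the weights $\nu^{-1}(P_U)_{ik}^2$ sum to at most one. Jensen's inequality yields $[P_UG]_q\le\sqrt{c_0}$, and likewise $[GP_V]_q\le\sqrt{c_0}$.

The rows of $P_UGP_V$ are no longer than those of $P_UG$, and its columns are no longer than those of $GP_V$. Inequality (1) applies to all of them. Hence $[\mathcal P_TG]_q\le3\sqrt{c_0}$. $\square$

**Lemma 2.4** (Averaged golfing) *There is an absolute constant $a_0\ge1$ with the following property. Fix $Z_0\in T$ with $\|Z_0\|_\sharp\le2$. With probability at least $1-n^{-18}$, some $\Lambda$ supported on $\Omega\setminus\Theta$ satisfies*
$$\|\Lambda\|_C\le a_0\gamma,\qquad\max_\ell|\Lambda_\ell|\le a_0\sqrt\gamma,\qquad\|\Lambda_\perp\|_2+\|\mathcal P_T\Lambda-Z_0\|_F\le a_0\sqrt{c_0}.$$

*Proof* Place $N_e$ points at position $e$, where the $N_e$ are independent Poisson variables with mean $\rho$. Since $1-e^{-\rho}\le\rho$, they can be coupled with the mask so that $\Omega'=\{e:N_e\ge1\}\subset\Omega$. Give each point an independent uniform label in $[0,\rho]$. Disjoint intervals of labels define independent batches $\mathcal R_1,\mathcal R_2,\dots$, whose rates are the lengths of the intervals. Put
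$$\tilde Z_0=Z_0,\qquad\tilde Z_k=\mathcal P_T(\mathcal I-\mathcal R_k)\tilde Z_{k-1},$$
$$Z_k=\mathbb E[\tilde Z_k\mid\Omega'],\qquad\Lambda^{(k)}=\mathbb E[\mathcal R_{k+1}\tilde Z_k\mid\Omega'].$$

The matrices $Z_k$ and $\Lambda^{(k)}$ do not depend on the choice of intervals. Indeed, on expanding them we meet products of $j$ counts from different batches, each divided by its rate. Given $(N_e)$, such a product has mean $\rho^{-j}$ times the number of ordered $j$-tuples of distinct points at the prescribed positions. Consequently $\mathcal P_T\Lambda^{(k)}=Z_k-Z_{k+1}$, and we may choose the intervals separately for each $k$.

Fix $0\le k\le K=\lceil\log n\rceil$ and let $q=20\log n/(k+1)\ge2$. Give the first $k$ batches rate $\rho/(2k+2)$. Give the last batch, denoted $\mathcal R$ with counts $N'_e$, rate $\rho/2$. By Lemma 2.3, the $L_q$ norm of $\|\tilde Z_k\|_\sharp$ is at most
$$2(3n^2)^{1/q}(C\sqrt{c_0})^k\le z_k:=2e^{k+1}(C\sqrt{c_0})^k.$$

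Since $\tilde Z_k\in T$,
$$\|(\mathcal R\tilde Z_k)_\perp\|_2\le\|(\mathcal R-\mathbb E\mathcal R)\tilde Z_k\|_2+\|\mathcal P_\Theta\tilde Z_k\|_2.$$
Apply (6) of order $20\log n$ to the first term, conditionally on $\tilde Z_k$. Bound the second term by the largest $\ell_1$ norm of a line. The sum has $L_q$ norm at most $C\sqrt{c_0}\,z_k$.

Next, $\mathbb E[N_e^2\mid\Omega']\le(\rho+\rho^2)/(1-e^{-\rho})\le4$. Conditional Cauchy–Schwarz gives
$$\|\Lambda^{(k)}\|_C^2\le16\gamma^2\,\mathbb E\big[\|\tilde Z_k\|_\sharp^2\mid\Omega'\big],\qquad|\Lambda^{(k)}_\ell|^2\le\frac{16}{\rho^2}\,\mathbb E\Big[\sum_{e\in\ell}N'_e(\tilde Z_k)_e^2\Bigm|\Omega'\Big].$$
Given $\tilde Z_k$, the scalar case of (6) bounds the maximum over $\ell$ of the last sum, in $L_{20\log n}$, by
$$C(\rho\nu+\nu^2\log n)\|\tilde Z_k\|_\sharp^2\le C\rho\nu\|\tilde Z_k\|_\sharp^2.$$

By Jensen's inequality, each of the quantities
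$$\|Z_k\|_\sharp,\qquad c_0^{-1/2}\|\Lambda^{(k)}_\perp\|_2,\qquad\gamma^{-1}\|\Lambda^{(k)}\|_C,\qquad\gamma^{-1/2}\max_\ell|\Lambda^{(k)}_\ell|$$
has $L_q$ norm at most $Cz_k$. Each therefore exceeds $Ce^{k+1}z_k$ with probability at most $n^{-20}$. Outside these events, take $\Lambda=\sum_{k<K}\Lambda^{(k)}$ and sum the geometric series. The remaining tangent error is
$$\|Z_K\|_F\le\sqrt n\,\|Z_K\|_\sharp\le Ce^{2K+1}z_K\le C\sqrt{c_0}.\qquad\square$$

**Lemma 2.5** (Certificate) *Let $a=4a_0$. With probability at least $1-2n^{-15}$, the following holds for every admissible $S'$ and every $D=\operatorname{diag}(d_i)$ with $1\ge d_1\ge\dots\ge d_r\ge0$. There is a matrix $\Lambda^*$ supported on $\Omega$ such that*

- *$\Lambda_e^*=a\gamma\operatorname{sign}(Y-X)_e$ on $\Gamma$, and $|\Lambda^*_e|\le a\gamma/2$ elsewhere;*
- *all lines of $\Lambda^*$ have norm at most $a\sqrt\gamma/2$;*
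- *$\|\mathcal P_T\Lambda^*-UDV^T\|_F\le\beta$ and $\|\Lambda^*_\perp\|_2\le1/8$.*

*Proof* By convexity it suffices to treat the $r+1$ matrices $D=\operatorname{diag}(1,\dots,1,0,\dots,0)$. Condition on $\Omega\cap\Theta$ and suppose that it has at most $s/2$ elements per line.

The lines of $\Lambda^S=a\gamma\mathcal P_\Omega\operatorname{sign}S$ have $\ell_1$ norm at most $a\beta$, so $\|\Lambda^S\|_2\le a\beta$. It follows that $P_U\Lambda^S$, $\Lambda^SP_V$ and $P_U\Lambda^SP_V$ have $\sharp$-norm at most $a\beta$. Also $\|UDV^T\|_\sharp\le1$. Apply Lemma 2.4 to $Z_0=UDV^T-\mathcal P_T\Lambda^S$, which is independent of $\Omega\setminus\Theta$.

To obtain $\Lambda^*$, take $\Lambda+\Lambda^S$ and overwrite its entries on $\operatorname{supp}S'$ by $a\gamma\operatorname{sign}(Y-X)_e$. The change has spectral norm at most $2ac_0/\sqrt r$, so its projection onto $T$ has Frobenius norm at most $3ac_0$. Finally,
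$$|\Lambda^*_\ell|^2\le a_0^2\gamma+sa^2\gamma^2\le a^2\gamma/4.$$
All claims follow for small $\beta$ and $c_0$. $\square$

From now on we fix a mask for which Lemmas 2.1 and 2.5 hold. Their conclusions are unaffected when $X$ and $Y$ are multiplied by the same positive number.

## 3 Dual ascent with low-rank iterates

Suppose that an approximation $\hat X$ is known, and that the data are scaled so that
$$\operatorname{rank}\hat X\le r,\qquad\|\hat X-X\|_F\le\beta.\tag{7}$$
The ascent needs a way to keep the multiplier in $\mathcal K_2$ and a way to compute a low-rank response to it.

For the first task we use progressive filling, as in max-min fair allocation. Let $G$ be supported on $\Omega$. As $t$ grows from $0$ to $1$, give each unfrozen entry the value $tG_e$ clipped to $[-a\gamma,a\gamma]$. When the norm of a line reaches $2a\sqrt\gamma$, freeze all its entries. Denote the final matrix by $\Pi(G)\in\mathcal K_2$.

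**Lemma 3.1** (Substitute for projection) *The matrix $\Pi(G)$ can be computed in $O(|\Omega|\log n)$ operations, and*
$$\langle G-\Pi(G),\Pi(G)-\Lambda'\rangle\ge0\quad\text{for all }\Lambda'\in\mathcal K_1.$$

*Proof* Write $\Lambda=\Pi(G)$. Let $t_\ell$ be the time at which line $\ell$ reaches the limit, with $t_\ell=1$ if it never does, and put $\lambda_\ell=1/t_\ell-1$. For $e$ on the lines $\ell,\ell'$, put $t_e=\min(t_\ell,t_{\ell'})$ and $\lambda_e=\max(\lambda_\ell,\lambda_{\ell'})$. Then
$$G_e-\Lambda_e=\lambda_e\Lambda_e+(t_eG_e-\Lambda_e)/t_e.$$
The last term has a nonnegative product with $\Lambda_e-\Lambda'_e$, because $\Lambda_e$ is the clipped value of $t_eG_e$. For the first term,
$$\sum_e\lambda_e\Lambda_e(\Lambda_e-\Lambda'_e)\ge\frac12\sum_e\lambda_e\big(\Lambda_e^2-(\Lambda'_e)^2\big)\ge\frac12\sum_\ell\lambda_\ell\Big(\frac12|\Lambda_\ell|^2-|\Lambda'_\ell|^2\Big)\ge0,$$
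since $\lambda_\ell>0$ implies $|\Lambda_\ell|^2=4a^2\gamma$.

Between clipping and freezing events, each squared line norm is affine in $t^2$. Every entry causes $O(1)$ updates of these functions, so a priority queue gives the stated cost. $\square$

For the second task we smooth the soft threshold, which makes a singular value gap unnecessary. A different smooth spectral cutoff is used in [6]. Let $p=\lceil\log_2(r/\beta^2)\rceil$ and
$$f(t)=\begin{cases}t^p/p,&0\le t\le1,\\t-1+1/p,&t\ge1,\end{cases}\qquad F(t)=\int_0^tf,\qquad\psi(x)=\int_0^x\big(f^{-1}(y)-y\big)\,dy.$$
Since $f'\le1$, the function $\psi$ is convex, with $0\le\psi'\le1$. Moreover $\psi'\ge1/4$ beyond $f(1/2)$, and $tf'(t)\le pf(t)$. Therefore
$$\psi(x)\ge(x-2^{-p})/4,\qquad F(\zeta t)\ge\zeta^{p+1}F(t)\quad(0\le\zeta\le1).\tag{8}$$
Also $F(t)=\max_{x\ge0}(tx-x^2/2-\psi(x))$, with the maximum at $x=f(t)$.

Put $\Psi(Z)=\sum_i\psi(\sigma_i(Z))$ and $\Phi_A(Z)=\Psi(Z)+\frac12\|Z-A\|_F^2$. The function $\Psi$ is convex, and $U\psi'(\Sigma)V^T$ is a subgradient at $X$ [23].

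The response is computed by randomized subspace iteration [24]. Given a failure probability $\xi$, draw a standard Gaussian $n\times2r$ matrix $G$ and let $d=\lceil Cp\log(n/(\beta\xi))\rceil$ with $C$ large. Let $Q$ have $2r$ orthonormal columns whose span contains the range of $(AA^T)^dG$. Define
$$\mathcal S(A)=Qf(Q^TA),$$
where $f$ acts on singular values.

**Lemma 3.2** (Approximate shrinkage) *Let $\sigma_{2r+1}(A)\le\sqrt n$. With probability at least $1-\xi$, we have $\Phi_A(\mathcal S(A))\le\Phi_A(X)+\beta^2$.*

*Proof* Let $\sigma_i$ and $\hat\sigma_i$ be the singular values of $A$ and $Q^TA$. Von Neumann's trace inequality and a direct computation give
$$\Phi_A(X)\ge\tfrac12\|A\|_F^2-\sum_{i\le r}F(\sigma_i),\qquad\Phi_A(\mathcal S(A))=\tfrac12\|A\|_F^2-\sum_{i\le2r}F(\hat\sigma_i).$$

Work in an eigenbasis of $AA^T$, with eigenvalues $\lambda_i=\sigma_i^2$. Split $G$ into its upper square block $G_1$ and the remainder $G_2$. With probability at least $1-\xi$, we have $\|G_2G_1^{-1}\|_2\le L=(n/\xi)^C$.

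Let $i\le2r$ and $\lambda_i>0$. For $z\in\mathbb R^{2r}$ supported on the first $i$ coordinates, the vectors $y=(AA^T)^d(z,G_2G_1^{-1}z)$ form an $i$-dimensional subspace of the range of $Q$. For $0\le t\le\lambda_i$,
$$y^T(AA^T-tI)y\ge\big[(\lambda_i-t)\lambda_i^{2d}-L^2t\min(t,\lambda_{2r+1})^{2d}\big]|z|^2.$$
Thus $\hat\sigma_i^2\ge t$ whenever the bracket is nonnegative.

Put $\zeta=1-1/(4p)$ and $\omega=L^2\zeta^{2d-1}$. The choice of $d$ ensures $\omega\le\min\{1/(4p),\beta^2/n^2\}$. We may always take $t=\zeta\lambda_i$. If $\lambda_{2r+1}\le\zeta\lambda_i$, we may also take $t=\lambda_i-\omega\lambda_{2r+1}$.

Now let $i\le r$. If $\lambda_{2r+1}\le\zeta\lambda_i$, then $f(t)\le t$ gives $F(\sigma_i)\le F(\hat\sigma_i)+\omega n/2$. Otherwise $\hat\sigma_j\ge\zeta\sigma_i$ for all $j\le2r$. Since $\zeta^{p+1}\ge1/2$, (8) then gives $F(\sigma_i)\le F(\hat\sigma_i)+F(\hat\sigma_{i+r})$. Sum over $i\le r$. $\square$

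It remains to choose the step length. For $G$ supported on $\Omega$, delete the $7s$ observed entries of largest modulus in each row, and then the $2b$ rows of largest remaining norm. Let $\tau(G)$ be $\rho^{-1/2}$ times the Frobenius norm of what is left. No other deletion of at most $7s$ entries per row and $2b$ rows leaves a smaller norm.

> **Algorithm 1** Dual ascent from $\hat X$
>
> 1. Set $\Lambda_0=0$ and $m=\lceil\mu r/\beta^4\rceil$.
> 2. For $t=0,\dots,m-1$ compute
> $$Z_t=\mathcal S(\hat X+\Lambda_t),\quad G_t=\mathcal P_\Omega(Y-Z_t),\quad\eta_t=\frac\beta{1+\tau(G_t)},\quad\Lambda_{t+1}=\Pi\Big(\Lambda_t+\frac{\eta_t}\rho G_t\Big).$$
> 3. Return $\bar Z=\sum_t\eta_tZ_t\big/\sum_t\eta_t$ in factorized form.

Call $\Xi$ a *test matrix* if it is supported on $\Omega\setminus\Gamma$, has $\|\Xi\|_C\le2\gamma$, and has lines of norm at most $\sqrt\gamma$.

**Theorem 3.1** (Dual ascent) *Assume (7). With probability at least $1-m\xi$, the error $\bar W=\bar Z-X$ satisfies*
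$$\|\bar W\|_F\le C\beta,\qquad\|\bar W_\perp\|_*\le C\beta^2,\qquad|\langle\bar W,\Xi\rangle|\le C\beta^2\ \text{ for all test matrices }\Xi.\tag{9}$$

*Proof* We have $\sigma_{2r+1}(\hat X+\Lambda_t)\le\|\Lambda_t\|_F\le2a\sqrt{n\gamma}\le\sqrt n$. Suppose that the conclusion of Lemma 3.2 holds in all $m$ calls. Let $\Lambda^*$ be the certificate for $D=\psi'(\Sigma)$. Fix $t$, omit it where possible, and put
$$W=Z_t-X,\qquad g_t=\|W_\perp\|_*+\|W\|_F^2,\qquad\Delta=\Lambda_{t+1}-\Lambda_t.$$

*The response.* The matrix $P_UZP_V+Z_\perp$ is the average of $Z$ and $(2P_U-I)Z(2P_V-I)$. Also $Z_\perp=W_\perp$ has rank at most $2r$. Convexity and (8) give
$$\Psi(Z)\ge\Psi(P_UZP_V)+\Psi(W_\perp)\ge\Psi(X)+\langle UDV^T,W\rangle+\tfrac14\|W_\perp\|_*-\tfrac12\beta^2.$$
By Lemma 2.5,
$$\langle UDV^T,W\rangle\ge\langle\Lambda^*,W\rangle-\beta\|W\|_F-\tfrac18\|W_\perp\|_*.$$
By Lemma 3.2 and (7),
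$$\Psi(Z)-\Psi(X)-\langle\Lambda_t,W\rangle\le\tfrac32\beta^2-\tfrac12\|Z-\hat X\|_F^2\le2\beta^2-\tfrac14\|W\|_F^2.$$
Combining these with $\beta\|W\|_F\le\|W\|_F^2/8+2\beta^2$, we obtain
$$\langle\Lambda_t-\Lambda^*,W\rangle\ge g_t/8-5\beta^2.\tag{10}$$

*The step length.* Take $I,J$ from Lemma 2.2(c) for $W_\perp$. By Lemma 2.2(a), at most $b$ rows have more than $6s$ observed entries in the columns $J$. Delete these rows and the rows $I$. In every other row, delete the entries that lie in $\Gamma$ or in the columns $J$. On the remaining positions $G=-\mathcal P_TW-W_\perp$. Hence (4) and Lemma 2.2(c) give $\tau\le C(\|W\|_F+\|W_\perp\|_*)$, and so
$$\min(\tau,\tau^2)\le Cg_t.\tag{11}$$

Let $E$ consist of $\Gamma$ and the positions deleted in the definition of $\tau(G)$. On $\Omega\setminus E$ we have $W=-G$. On $E$, use (4) for $\mathcal P_TW$ and Lemma 2.2(b) for the pairing with $W_\perp$. This gives
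$$|\langle W,\Delta\rangle|\le\sqrt\rho\,\|\Delta\|_F(\tau+2\|W\|_F)+C\sqrt\beta\,\|W_\perp\|_*.$$
By (11), $\eta(\tau^2+\|W\|_F^2)\le C\beta g_t$. For small $\beta$ it follows that
$$\eta|\langle W,\Delta\rangle|\le\tfrac\rho2\|\Delta\|_F^2+\eta g_t/16.\tag{12}$$

*Summation.* We use the telescoping argument for online gradient methods [25]. Let $\Xi$ be a test matrix, so that $\Lambda=\Lambda^*+\Xi\in\mathcal K_1$. On $\Gamma$ the matrix $\Lambda$ equals $a\gamma\operatorname{sign}(Y-X)$, and therefore $\langle Y-X,\Lambda-\Lambda_{t+1}\rangle\ge0$. Together with Lemma 3.1, this gives
$$\eta\langle W,\Lambda_{t+1}-\Lambda\rangle\le\eta\langle G,\Lambda-\Lambda_{t+1}\rangle\le\tfrac\rho2\big(\|\Lambda_t-\Lambda\|_F^2-\|\Lambda_{t+1}-\Lambda\|_F^2-\|\Delta\|_F^2\big).$$
Write $\Lambda_{t+1}-\Lambda=(\Lambda_t-\Lambda^*)+\Delta-\Xi$, insert (10) and (12), and sum over $t$. With $H=\sum_t\eta_t$,
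$$\tfrac1{16}\sum_t\eta_tg_t-H\langle\bar W,\Xi\rangle\le5\beta^2H+\tfrac\rho2\|\Lambda\|_F^2\le5\beta^2H+\tfrac12a^2\mu r.\tag{13}$$

By (11), and by (13) with $\Xi=0$,
$$\beta m=\sum_t\eta_t(1+\tau(G_t))\le\sum_t\eta_t(2+Cg_t)\le C(H+\mu r).$$
Thus $H\ge\mu r/\beta^2$ for small $\beta$. Divide (13) by $H$. The choice $\Xi=0$ and convexity give the first two bounds in (9). The choices $\pm\Xi$ give the third. $\square$

## 4 Completion with row and column repair

### 4.1 Localization of the error

The first bound in (9) is no better than (7). The other two show that most of the error lies in a few lines.

**Lemma 4.1** (Exceptional lines) *If (9) holds, there are sets $I,J$ of size at most $Cb$ with $\|\bar W_{I^c,J^c}\|_F^2\le C\beta^{5/2}$.*

*Proof* Write $Z=\mathcal P_T\bar W=UA^T+BV^T$ with $U^TB=0$. Then $\|A\|_F^2+\|B\|_F^2=\|Z\|_F^2\le C\beta^2$.

Let $I$ contain the $b$ rows given by Lemma 2.2(c) for $\bar W_\perp$, and all rows with $|B_i|^2>\beta\nu$ or $|(\mathcal P_\Omega Z)_i|^2>\rho\beta\nu$. Define $J$ in the same way for columns, using $A_j$. By (2) and (4), both sets have size at most $Cb$.

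Put $E=(\Omega\setminus\Gamma)\cap(I^c\times J^c)$. On $E$ we have $|Z_{ij}|\le2\nu\sqrt\beta$, so $\mathcal P_EZ/(\rho\sqrt\beta)$ is a test matrix. By (9) and Lemma 2.2(c),
$$\|\mathcal P_EZ\|_F^2\le C\rho\beta^{5/2}+C\sqrt\rho\,\beta^2\|\mathcal P_EZ\|_F.$$
Hence $\|\mathcal P_EZ\|_F^2\le C\rho\beta^{5/2}$.

Define $Z^\circ\in T$ by setting $B_i=0$ for $i\in I$ and $A_j=0$ for $j\in J$. It agrees with $Z$ on $I^c\times J^c$, and
$$\|\mathcal P_\Gamma Z^\circ\|_F^2\le2s\nu\|Z\|_F^2\le C\rho\beta^3.$$
Let $n_j$ be the number of observed entries of column $j$ in the rows $I$. By the transpose of the second bound in Lemma 2.2(a), these rows contribute to $\|\mathcal P_\Omega Z^\circ\|_F^2$ at most
$$\nu\sum_{j\notin J}n_j|A_j|^2\le\nu\big[(2\rho|I|+s)\|A\|_F^2+\beta\nu s|I|\big]\le C\rho\beta^3.$$
The same holds for the columns $J$. These rows and columns, together with $E$ and $\Gamma$, cover $\Omega$. So (4) gives $\|Z^\circ\|_F^2\le C\beta^{5/2}$. Finally, $\bar W=Z^\circ+\bar W_\perp$ on $I^c\times J^c$, and $\|\bar W_\perp\|_F\le C\beta^2$. $\square$

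### 4.2 Trimmed regression

We now estimate each row separately, using only $\hat X$ and the data. Let $\hat X=\hat U\hat\Sigma\hat V^T$ be a compact SVD with $\hat\sigma_1\ge\hat\sigma_2\ge\dots>0$. In each row of $\hat V$, keep the longest initial segment of norm at most $2\sqrt\nu$ and zero the rest. Call the result $\tilde V$.

**Lemma 4.2** (Truncated factor) *Under (7), the matrix $\tilde W=\hat U\hat\Sigma\tilde V^T-X$ satisfies $\|\tilde W\|_F\le3\beta$.*

*Proof* The vector $x=\hat V^TP_Ve_j$ has norm at most $\sqrt\nu$. Put
$$d_j=|\hat\Sigma(\hat V_j-x)|=|(\hat X-X)(I-P_V)e_j|,$$
so that $\sum_jd_j^2\le\beta^2$. If the truncation of row $j$ starts at coordinate $l$, the first $l$ coordinates give $d_j\ge\hat\sigma_l\sqrt\nu$. Therefore
$$|\hat\Sigma(\hat V_j-\tilde V_j)|\le d_j+\hat\sigma_l\sqrt\nu\le2d_j.$$
Thus the truncation changes $\hat X$ by at most $2\beta$. $\square$

Let $\mathcal E=\{x:|\hat\Sigma^{-1}x|\le\sqrt\nu\}$. For $z\in2\mathcal E$ put $\pi(z)=z$. Otherwise define $\lambda>0$ and $\pi(z)$ by
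$$\sum_l\Big(\frac{\hat\sigma_lz_l}{\max(\hat\sigma_l^2,\lambda)}\Big)^2=4\nu,\qquad\pi(z)_l=\frac{\hat\sigma_l^2z_l}{\hat\sigma_l^2+\lambda}.$$
The equation is piecewise affine in $\lambda^{-2}$ and is solved in $O(r)$ operations. In this case $|\hat\Sigma^{-1}\pi(z)|\in[\sqrt\nu,2\sqrt\nu]$ and $z-\pi(z)=\lambda\hat\Sigma^{-2}\pi(z)$. So in both cases
$$\pi(z)\in2\mathcal E,\qquad\langle z-\pi(z),\pi(z)-x\rangle\ge0\quad\text{for all }x\in\mathcal E.\tag{14}$$

Let $\operatorname{trim}_i$ zero the coordinates outside $\Omega_i$, and then the $2s$ coordinates of largest modulus in $\Omega_i$. For each row $i$, start from $x=\pi(\hat V^T\hat X_i)$ and repeat $\lceil\log_2n\rceil$ times
$$x\leftarrow\pi\big(x+\rho^{-1}\tilde V^T\operatorname{trim}_i(Y_i-\tilde Vx)\big).\tag{15}$$
Let $X^{\rm row}$ have the resulting vectors $\hat Vx$ as its rows; it is zero if $\hat X=0$. This matrix has rank at most $r$ and costs $O(|\Omega|r\log n)$ operations. The transposed procedure defines $X^{\rm col}$.

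**Lemma 4.3** (Row estimates) *Under (7), every set $I$ of rows satisfies*
$$\sum_{i\in I}|X_i^{\rm row}-X_i|^2\le C(\nu|I|+\beta)\beta^2.$$
*The same holds for the columns of $X^{\rm col}$.*

*Proof* Let $c_j$ be the norm of column $j$ of $\tilde W$. Remove from $\Omega_i$ the $s$ indices with largest $c_j$, and all erroneous positions. Call the remaining set $O_i$, and put
$$\epsilon_i^2=\nu\beta^2+\gamma\sum_{j\in O_i}c_j^2.$$
For $J_t=\{j:c_j^2>t\}$ we have $|O_i\cap J_t|\le(|\Omega_i\cap J_t|-s)_+$. Integrating the first bound of Lemma 2.2(a) over $t$ gives
$$\sum_{i\in I}\epsilon_i^2\le\nu|I|\beta^2+\gamma(2\rho|I|+s)\|\tilde W\|_F^2\le C(\nu|I|+\beta)\beta^2.$$
It remains to bound the error of row $i$ by $C\epsilon_i$. Fix $i$ and write $O=O_i$, $\epsilon=\epsilon_i$.

The vector $x^*=\hat\Sigma\hat U^TP_Ue_i$ lies in $\mathcal E$. Since $X^TP_Ue_i=X_i$,
$$|\hat Vx^*-X_i|\le\epsilon,\qquad|(\tilde Vx^*-Y_i)_O|\le\sqrt\rho\,\epsilon.\tag{16}$$
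For $x\in2\mathcal E$ put $h=x-x^*$, $y=\hat U\hat\Sigma^{-1}h$ and $z=X^Ty$. Then $z$ lies in the range of $V$, and $|y|\le3\sqrt\nu$. The identities $\hat Vh-z=(\hat X-X)^Ty$ and $\tilde Vh-z=\tilde W^Ty$ give
$$|\hat Vh-z|\le3\epsilon,\qquad|(\tilde Vh-z)_O|\le3\sqrt\rho\,\epsilon.\tag{17}$$

Let $h'$ and $z'$ correspond to the next iterate, and put $w=Y_i-\tilde Vx$. By (14),
$$|h'|^2\le\langle h,h'\rangle+\rho^{-1}\langle\operatorname{trim}_iw,\tilde Vh'\rangle.$$
Since $|\Omega_i\setminus O|\le2s$, inequalities (1) and (4) imply
$$|\rho^{-1}\langle z_O,z'_O\rangle-\langle z,z'\rangle|\le(0.1+2\beta)|z||z'|.$$
By (16) and (17), $|(w+z)_O|\le4\sqrt\rho\,\epsilon$. It follows that $|w_O|\le C\sqrt\rho\,(|h|+\epsilon)$ and
$$\langle h,h'\rangle+\rho^{-1}\langle w_O,(\tilde Vh')_O\rangle\le(0.1+2\beta)|h||h'|+C\epsilon(|h|+|h'|+\epsilon).$$

Extend $w_O$ by zeros. The vector $\operatorname{trim}_iw-w_O$ has at most $4s$ nonzero coordinates. Its norm is at most $\sqrt2|w_O|$, because the retained coordinates outside $O$ can be matched to distinct deleted coordinates in $O$ of at least the same modulus. On any $4s$ coordinates, $\tilde Vh'$ has norm at most $4\sqrt{s\nu}\,|h'|\le4\sqrt{\beta\rho}\,|h'|$. For small $\beta$ we conclude that
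$$|h'|^2\le\tfrac14|h||h'|+C\epsilon(|h|+|h'|+\epsilon).$$
Hence $|h'|\le\max\{|h|/2,C\epsilon\}$.

By (14), the initial error is at most $|\hat V^T\hat X_i-x^*|=|(\hat X-X)^T(I-P_U)e_i|\le\beta$. Since $\epsilon\ge\beta/\sqrt n$, the final iterate has $|h|\le C\epsilon$. Now apply (16). $\square$

### 4.3 The complete iteration

The exceptional lines of Lemma 4.1 are unknown. The algorithm replaces a somewhat larger number of lines, namely those on which the ascent and the regression disagree most.

> **Algorithm 2** Completion with sparse errors
>
> The input is $\Omega$, $\mathcal P_\Omega Y$, $\rho$, $r$ and $\mu$. Set $X_0=0$ and $\delta_0=2\big(\rho^{-1}\sum_i|\operatorname{trim}_iY_i|^2\big)^{1/2}$. For $k=1,2,\dots$ do the following, with $\xi=n^{-12}k^{-2}/(m+1)$.
>
> 1. Multiply the data and $X_{k-1}$ by $\beta/\delta_{k-1}$. Call the scaled iterate $\hat X$.
> 2. Compute $\bar Z$ by Algorithm 1.
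> 3. For each of $\lceil\log_2(1/\xi)\rceil$ independent Gaussian $n\times(4r+1)$ matrices $G$, find an orthonormal basis $Q$ of the range of $\bar ZG$. Keep the one with the largest $\|Q^T\bar Z\|_F$, and set $M=QQ^T\bar Z$.
> 4. Compute $X^{\rm row}$ and $X^{\rm col}$ from $\hat X$ by (15).
> 5. Let $b'=\lceil b/\sqrt\beta\rceil$. Let $\hat I$ index the $b'$ longest rows of $X^{\rm row}-M$, and $\hat J$ the $b'$ longest columns of $X^{\rm col}-M$.
> 6. Form $M'$ from $M$ by copying the columns $\hat J$ from $X^{\rm col}$, and then the rows $\hat I$ from $X^{\rm row}$.
> 7. Set $X_k=(\delta_{k-1}/\beta)P_r(M')$ and $\delta_k=\delta_{k-1}/2$. Undo the scaling of the data.

Operations are counted in exact real arithmetic. A Gaussian variable has unit cost, and the SVD of a dense $n\times l$ matrix is charged the usual $O(nl^2)$.

**Theorem 4.1** (Global convergence) *There are absolute constants $a,\beta,c_0>0$ such that, under Assumption 2.1, the following holds with probability at least $1-n^{-10}$. For all $k\ge0$, the iterates of Algorithm 2 have rank at most $r$ and satisfy*
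$$\|X_k-X\|_F\le\delta_k\le3\cdot2^{-k}\|X\|_F.$$
*Step $k$ takes $O\big(\mu r^2|\Omega|\log(2r)\log(nk)\big)$ operations and $O(|\Omega|+\mu r^2n)$ memory. At the smallest admissible $\rho$, we have $|\Omega|=O(\mu rn\log n)$.*

*Proof* By (1) and (4), and since each row has at most $s$ errors,
$$(0.9-3\beta)\rho|X^Te_i|^2\le|\operatorname{trim}_iY_i|^2\le1.1\rho|X^Te_i|^2.$$
Thus $\|X\|_F\le\delta_0\le3\|X\|_F$.

Suppose that $\|X_{k-1}-X\|_F\le\delta_{k-1}$, and work in the scaled variables of step $k$. Then (7) holds, and (9) holds with probability at least $1-m\xi$.

The matrix $\bar Z-\bar W_\perp$ lies in $T$, so $\bar Z$ is within Frobenius distance $C\beta^2$ of a matrix of rank at most $2r$. For a Gaussian matrix with $4r+1$ columns, the mean of $\|\bar Z-QQ^T\bar Z\|_F$ is at most $\sqrt2$ times the error of the best rank-$2r$ approximation [24, Theorem 10.5]. Markov's inequality and the repetitions in item 3 give $\|M-\bar Z\|_F\le C\beta^2$ with probability at least $1-\xi$. With the sets $I,J$ of Lemma 4.1, we then have
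$$\|M-X\|_F^2\le C\beta^2,\qquad\|(M-X)_{I^c,J^c}\|_F^2\le C\beta^{5/2}.\tag{18}$$

Since $\nu b'\le2\sqrt\beta$, Lemma 4.3 shows that the copied entries contribute at most $C\beta^{5/2}$ to $\|M'-X\|_F^2$. For the exceptional rows that were not copied, the choice of $\hat I$, Lemma 4.3 and (18) give
$$\sum_{i\in I\setminus\hat I}|X_i^{\rm row}-M_i|^2\le\frac{|I|}{b'}\sum_{i\in\hat I}|X_i^{\rm row}-M_i|^2\le C\beta^{5/2}.$$
Applying Lemma 4.3 to $I$, we see that these rows contribute at most $C\beta^{5/2}$ to $\|M-X\|_F^2$. The same holds for the columns $J\setminus\hat J$. All other uncopied entries are covered by (18).

Therefore $\|M'-X\|_F\le C\beta^{5/4}$. For small $\beta$,
$$\|P_r(M')-X\|_F\le2\|M'-X\|_F\le2C\beta^{5/4}\le\beta/2.$$
Undoing the scaling gives $\|X_k-X\|_F\le\delta_k$. The total failure probability, including that of the mask, is at most $3n^{-15}+n^{-12}\sum_kk^{-2}\le n^{-10}$.

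It remains to count operations; recall that $nr\le|\Omega|$. One multiplication of $\hat X+\Lambda_t$ or its transpose by a block of $2r$ vectors, followed by orthogonalization, costs $O(|\Omega|r)$. Algorithm 1 makes $m=O(\mu r)$ calls to $\mathcal S$, each with $O(\log(2r)\log(nk))$ such multiplications. Computing $G_t$, $\tau$ and $\Pi$ adds $O(|\Omega|(r+\log n))$ per call. Item 3 costs $O(mnr^2\log(nk))$, and item 4 costs $O(|\Omega|r\log n)$. Items 5–7 involve factorized matrices of rank $O(r)$ and cost $O(nr^2+n\log n)$. The factors of $\bar Z$ occupy $O(mnr)$ memory. Finally, (3) gives $|\Omega|\le C\rho n^2$. $\square$

## 5 Discussion

Both rates in Theorem 4.1 are optimal up to constants. The sampling rate is necessary even without errors [2, 3]. For the error fraction, suppose that $l=n/(\mu r)$ is an integer, and let $X$ have $r$ diagonal $l\times l$ blocks of ones. Changing the sign of one nonzero row gives another $\mu$-incoherent matrix of rank $r$. The two matrices differ in at most $l$ entries per line, so $l$ errors per line cannot be corrected even when every entry is observed.

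Random errors as in [1] are covered by conditioning on $S$. By a binomial tail bound, the error probability may be a small multiple of $1/(\mu r)$ instead of $O(1/n)$.

The errors are also located. The set $\{e\in\Omega:|(Y-X_k)_e|>\delta_k\}$ contains no correct entry, and it contains every observed error larger than $2\delta_k$.

Some limitations remain. Errors that depend on the mask are allowed only at the rate $c_0/(\mu r^{3/2})$. This restriction comes from Lemma 2.5 alone, since the rest of the proof applies to any $\Gamma$ with at most $s$ elements per line. The operation count exceeds that of the error-free method [6] by a factor of about $\mu r$. The constants are large and have not been optimized, and the method has not been tested numerically.
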